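# A Short Proof that Prioritized Defaults Transform into Parallel Defaults

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Grosof's theorem on eliminating priorities from circumscription. The theorem concerns finitely many propositional defaults (i.e., closed first-order formulas), prioritized by an arbitrary strict partial order. It says that an explicit family of nested conjunctions and disjunctions of these defaults, maximized in parallel, defines the same preference pre-order. Hence it defines the same circumscription, for any base and any fixtures.

Grosof describes his proof as an involved induction on the prioritization partial order. Ours has no induction on that order. One direction chooses the connectives of a single output formula. The other reads a single output formula from left to right. The proof uses only the definitions and the truth tables of $\wedge$ and $\vee$. It covers non-layered priorities, and every output of the non-deterministic transform.

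## 1 INTRODUCTION

**THE ELIMINATION OF PRIORITIES:**
Prioritized circumscription [McCarthy, 1986] [Lifschitz, 1985] [Grosof, 1991] lets one default override another when the two conflict. In applications such as default inheritance, the priorities form a partial order that need not be *layered*, i.e., need not divide into successive ranks.

Grosof [1995] showed that, for finitely many propositional defaults, any such order can be compiled away. His transform replaces a default that has $m$ defaults above it by $2^m$ parallel (unprioritized) defaults. It adds no symbols and does not inspect the for-sure premises. An inference procedure for parallel circumscription can thus be applied to prioritized theories.

**THE PROBLEM ADDRESSED:**
The correctness of the transform is the central result of [Grosof, 1995] (Theorem 7 there). That paper proves the case of two defaults, by a sequence of propositional rewritings. It defers the general proof, which it describes as much more complicated, to a longer research report.

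**THE IDEA OF THE PROOF:**
We compare the ways in which the two preferences can *fail* on passing from one interpretation to another. The prioritized preference fails when an input default is lost although nothing above it changes. The parallel preference fails when an output default is lost. A witness to either failure can be read off from a witness to the other. Section 3 does this in two short steps.

## 2 PRELIMINARY DEFINITIONS

The setting is that of [Grosof, 1995]. Let $Z$ be the tuple of predicate and function symbols of a first-order language, and let $Z'$ be a copy of it. A *proposition* is a closed formula $P=P[Z]$. We write $P[Z']$ for its copy in the symbols $Z'$.

Let $E=(E_i)_{i\in N}$ be a finite tuple of propositions, the *defaults*. Let $R$ be a strict partial order on $N$. When $R(j,i)$ holds, $j$ has higher priority than $i$ and is called a *dominator* of $i$. We use the same word for the corresponding defaults. The *prioritized default pre-order* is

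$$
Z\preceq_{(E;R)}Z' \;\stackrel{\text{def}}{\equiv}\;
\bigwedge_{i\in N}\Big[\Big(\bigwedge_{j:\,R(j,i)}\big(E_j[Z]\equiv E_j[Z']\big)\Big)\supset\big(E_i[Z]\supset E_i[Z']\big)\Big].
$$

The *parallel* case is $R=\emptyset$. There the condition is just that every default true at $Z$ is true at $Z'$.

Let $B$ be a sentence, the *base*, and let $F$ be a possibly empty tuple of formulas, the *fixtures*. The *prioritized default circumscription* is

$$
PDC(B;E;R;\mathit{fix}\,F;Z)\;\stackrel{\text{def}}{\equiv}\;
B[Z]\wedge\neg\exists Z'.\,\big(B[Z']\wedge Z\prec_{(E;R)}Z'\wedge Z\approx_F Z'\big).
$$

Here $Z\prec Z'$ abbreviates $Z\preceq Z'\wedge\neg(Z'\preceq Z)$, and $Z\approx_F Z'$ says that each fixture has the same extension at $Z$ as at $Z'$.

## 3 THE TRANSFORM EQUIVALENCE, GENERAL CASE

We introduce the transform with an example, to which we return after the proof.

### Example 1 (A Non-Layered Order)

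Let 1 be higher than 2, and let 1, 2 and 3 each be higher than 4. One output of the transform consists of the twelve formulas

$$
E_1,\qquad E_1\circ E_2,\qquad E_3,\qquad E_1\circ(E_3\circ(E_2\circ E_4)),
$$

where each occurrence of $\circ$ is independently $\wedge$ or $\vee$.

### Definition 2 (Grosof's Transform)

For each $i\in N$, choose a listing $\sigma^i_1,\dots,\sigma^i_{m_i}$ of the dominators of $i$ that is *descending*: no entry has higher priority than an earlier entry. Form the $2^{m_i}$ propositions

$$
E_{\sigma^i_1}\,\gamma_1\,\big(E_{\sigma^i_2}\,\gamma_2\,(\cdots(E_{\sigma^i_{m_i}}\,\gamma_{m_i}\,E_i)\cdots)\big),
\qquad \gamma_1,\dots,\gamma_{m_i}\in\{\wedge,\vee\}. \tag{1}
$$

For $m_i=0$ this is just $E_i$. Let $W$ be the tuple of all these propositions, over all $i\in N$. Then $\mathcal G_R(E)$ is the set of tuples $W$ that arise from the possible choices of listings.

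### Theorem 3 (Equivalence of Pre-Orders; Theorem 7 of [Grosof, 1995])

Let $E$ be a finite tuple of propositions, and let $R$ be any strict partial order on its indices. For every $W\in\mathcal G_R(E)$, the following is valid:

$$
(Z\preceq_{(E;R)}Z')\;\equiv\;(Z\preceq_{(W;\emptyset)}Z').
$$

**Proof:** Fix any interpretation of $Z$ and $Z'$. Say that a proposition *falls* if it is true at $Z$ and false at $Z'$. Say that it is *steady* if it has the same truth value at both. By definition, the left side fails exactly when

(a) some default in $E$ falls while all its dominators are steady,

and the right side fails exactly when

(b) some member of $W$ falls.

*(a) implies (b).* Let $E_i$ fall while its dominators are steady. In (1), put $\wedge$ after each true dominator and $\vee$ after each false one. Both $\mathit{true}\wedge Q$ and $\mathit{false}\vee Q$ have the value of $Q$. So this member of $W$ agrees with $E_i$ at both $Z$ and $Z'$, and it falls.

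*(b) implies (a).* Observe that

$$
\text{if } P\wedge Q \text{ or } P\vee Q \text{ falls, then either } P \text{ falls, or } P \text{ is steady and } Q \text{ falls.} \tag{2}
$$

Indeed, in a falling conjunction both parts start true and at least one ends false. In a falling disjunction both parts end false and at least one starts true.

Take a falling formula (1), and apply (2) from the outside inward. We pass over steady defaults until we reach a default $E_j$ that falls, at the latest the innermost one, $E_i$. Every dominator of $j$ is a dominator of $i$, by transitivity if $j\ne i$, so it is listed in (1). It stands to the left of $E_j$, because the listing is descending and $E_i$ comes last. Hence it is one of the steady defaults passed over. This is (a). □

### Example 4 (The Two Steps, in Example 1)

Suppose the values of $(E_1,E_2,E_3,E_4)$ go from $(1,1,0,1)$ to $(1,1,0,0)$. Then $E_4$ falls while its dominators are steady. The first step selects the falling formula

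$$E_1\wedge(E_3\vee(E_2\wedge E_4)).$$

Suppose instead that they go from $(1,1,0,1)$ to $(1,0,0,1)$. The same formula falls, although $E_4$ does not. The second step passes over $E_1$ and $E_3$ and stops at $E_2$, which falls while its one dominator $E_1$ is steady.

### Theorem 5 (Equivalence of Circumscriptions; Theorem 8 of [Grosof, 1995])

Let $E$, $R$ and $W$ be as in Theorem 3. For any base $B$ and any possibly empty tuple $F$ of fixtures,

$$
PDC(B;E;R;\mathit{fix}\,F;Z)\;\equiv\;PDC(B;W;\emptyset;\mathit{fix}\,F;Z).
$$

**Proof:** Theorem 3, applied to $(Z,Z')$ and to $(Z',Z)$, shows that $\prec_{(E;R)}$ and $\prec_{(W;\emptyset)}$ are equivalent. The two circumscriptions differ in nothing else. □

**Remarks:**

The proof sees only the truth values of the defaults. They may contain quantifiers and may be logically dependent on one another.

Grosof also treats open defaults under domain closure and uniqueness of names, by grounding them before applying the transform. The grounding step is a separate result, which we neither use nor re-prove.

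## 4 CONTRAST WITH OTHER PROOFS AND APPROACHES

The transform and Theorems 3 and 5 are Grosof's, and his is the only earlier proof of Theorem 3 that we know of. We have not seen the longer report. Our comparison therefore rests on the overview and the two-default derivation printed in [Grosof, 1995]. That derivation rewrites the conjunction of all the parallel conditions into the prioritized condition, and the general proof proceeds by induction on $R$. The proof above never manipulates that conjunction, and never relates the transform for $R$ to the transform for a smaller order. Each direction handles one output formula. In particular, the listings chosen for different defaults never have to be reconciled.

Looking for the first position at which two interpretations differ is the standard way to reason about lexicographic orders. For layered prioritized circumscription, see [Lifschitz, 1985] and the account in [Cadoli et al., 2002] (section 7.1 there). Our second step is an instance of that idea. It is also familiar from circuit design that a nest such as (1) compares a binary number with a constant. Observation (2) lets us do without that arithmetic reading.

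Andréka, Ryan and Schobbens [2002] study prioritization over partial orders algebraically, and express it by two binary operators on preference relations. Van Benthem and Grossi [2011] give equivalences and a normal form for partially ordered sets of formulas, under the name of priority graphs. We use neither theory.

Finally, the mere existence of *some* equivalent parallel defaults follows from the standard representation of a pre-order by its upward-closed sets. For each of the $2^{|N|}$ truth assignments to the defaults, take a formula that describes the assignments at least as preferred. This does not prove Theorem 3, which concerns the particular formulas (1). Those number $\sum_i 2^{m_i}$, which is polynomial in $|N|$ when $\max_i m_i=O(\log|N|)$. Grosof's tractable case of the general transform depends on that count.

## 5 SUMMARY

For finitely many propositional defaults under any strict partial order, Grosof's transform is correct for two reasons. It includes every pattern of connectives, so some output formula detects any default that is lost while its dominators are steady. And it lists dominators first, so the loss of any output formula can be traced to such a default.

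## References

[Andréka et al., 2002] H. Andréka, M. Ryan and P.-Y. Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12, 2002.

[van Benthem and Grossi, 2011] J. van Benthem and D. Grossi. Normal forms for priority graphs. ILLC Prepublication PP-2011-02, University of Amsterdam, 2011.

[Cadoli et al., 2002] M. Cadoli, T. Eiter and G. Gottlob. Complexity of nested circumscription and nested abnormality theories. arXiv:cs/0207072, 2002.

[Grosof, 1991] B. N. Grosof. Generalizing prioritization. In *Proceedings of KR-91*, 1991.

[Grosof, 1995] B. N. Grosof. Transforming prioritized defaults and specificity into parallel defaults. In *Proceedings of UAI-95*, 1995. arXiv:1302.4951. Longer version: IBM Research Report RC 20066.

[Lifschitz, 1985] V. Lifschitz. Computing circumscription. In *Proceedings of IJCAI-85*, 1985.

[McCarthy, 1986] J. McCarthy. Applications of circumscription to formalizing common-sense knowledge. *Artificial Intelligence* 28, 1986.
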